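# Inclusion-Optimality of Greedy Chordal Search by Vertex Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposable model can be learned by hill-climbing over chordal graphs, changing one line at a time. Auvray and Wehenkel showed that every local optimum of a consistent and locally consistent score is inclusion-optimal, provided that the target dependency model is that of an undirected graph. This paper gives a short proof of their theorem. The conditions satisfied by a local optimum survive the elimination of a simplicial vertex, and the theorem follows by applying this observation to two such vertices. The only external result needed is Dirac's theorem on simplicial vertices, and local consistency is the only hypothesis on the score. A six-variable example shows that the conjectured extension to directed acyclic targets is false.

## 1 INTRODUCTION

Decomposable models are the graphical models whose structure is a chordal graph. A common way to select one is to add and remove single lines while preserving chordality. The admissible moves are characterized in [8] and [5], where they serve for Monte Carlo sampling and for stepwise selection.

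When the data-generating distribution is described by an undirected graph (UG) that is not chordal, the natural goal is a minimal chordal graph containing it. Such a graph is constructed from independence tests in [4], and conditions under which a Bayesian posterior concentrates on such graphs are given in [10]. A greedy search raises a further question, since it may stop at any local optimum. For search over directed acyclic graphs (DAGs), this question is treated in [2] and [3] by means of locally consistent scores.

For chordal graphs, the answer is the main theorem of Auvray and Wehenkel [1, Proposition 2]: with a UG target, all local optima are inclusion-optimal. Theirs is the only earlier proof that we know. It inserts a missing line, arranges the resulting longest chordless cycles into layers, and propagates independence relations along the layers with Pearl's axioms. A case analysis then locates an improving move, which must be shown to preserve chordality.

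In this paper, we argue by induction on the number of variables. We find the missing lines by looking at moves that keep a simplicial vertex simplicial, and such moves preserve chordality automatically. No layers, longest cycles or independence axioms are involved. The tools are classical: vertex elimination [11, 12] and induction based on Dirac's two simplicial vertices [6]. Our contribution is the observation that the conditions of local optimality pass through elimination, and the proof that results.

Section 2 fixes the notation. Section 3 proves the theorem and then turns to DAG targets. The appendix states Dirac's theorem and proves a standard lemma on nested chordal graphs.

## 2 BACKGROUND

Graphs are finite and, except in Section 3.2, undirected. We write $ab$ for the line between $a$ and $b$, and $ne_G(a)$ for the set of neighbors of $a$ in $G$. The set of common neighbors of $a$ and $b$ is

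$$S_G(a,b)=ne_G(a)\cap ne_G(b).$$

For graphs on the same vertex set $X$, the notation $H\subseteq G$ means that every line of $H$ is a line of $G$. Deleting a vertex $v$ or a vertex set $N$ gives the graph $G-v$ or $G-N$.

A graph is *chordal* if it has no chordless cycle of length at least four. Deleting vertices preserves this property. A vertex is *simplicial* if its neighbors are pairwise adjacent. Such a vertex lies on no chordless cycle of length at least four, so for any graph $K$,

$$v \text{ simplicial in } K \text{ and } K-v \text{ chordal}\ \Longrightarrow\ K \text{ chordal}. \tag{1}$$

We say that a graph $T$ *joins $a$ and $b$ outside $S$* if it contains a path from $a$ to $b$ with no vertex in $S$. Its dependency model $I(T)$ is the set of relations $A\perp B\mid S$, with $A,B,S$ disjoint, such that $T$ joins no vertex of $A$ to a vertex of $B$ outside $S$. Models of this form are called *graph-isomorph*.

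To *eliminate* $v$ from $T$, make its neighbors pairwise adjacent and then delete it. Call the result $T_v$. A passage $x,v,y$ in $T$ can be replaced by the line $xy$ of $T_v$, and each new line of $T_v$ by such a passage. Hence, if $v\notin S\cup\{a,b\}$,

$$T \text{ joins } a \text{ and } b \text{ outside } S\iff T_v \text{ joins } a \text{ and } b \text{ outside } S. \tag{2}$$

A chordal graph $G$ is *inclusion-optimal* for a model $I$ if $I(G)\subseteq I$ and no chordal graph $H$ satisfies $I(G)\subsetneq I(H)\subseteq I$. Note that $I(G)\subseteq I(H)$ if and only if $H\subseteq G$. Indeed, removing lines preserves separation, and two vertices are non-adjacent exactly when the remaining vertices separate them. Thus $G$ is inclusion-optimal for $I(T)$ if and only if it is minimal among the chordal graphs containing $T$.

The *inclusion boundary* of a chordal graph $G$ consists of the chordal graphs whose models lie immediately above or below $I(G)$ in the inclusion order on chordal models. Let $G^{ab}$ be obtained from $G$ by removing $ab$ if it is present and adding it otherwise. Call the pair $\{a,b\}$ *legal* in $G$ if $G^{ab}$ is chordal. In that case $G^{ab}$ belongs to the inclusion boundary, since no graph lies strictly between $G$ and $G^{ab}$. A *local optimum* is a chordal graph whose inclusion boundary contains no graph of strictly higher score.

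## 3 INCLUSION-OPTIMALITY OF LOCAL OPTIMA

We first express local optimality as a condition on two graphs, and show that elimination preserves this condition. The theorem is then deduced by induction.

As in [1], a scoring criterion is *locally consistent* for $I$ if, whenever $G$ and $H$ are chordal and $H$ is $G$ with the line $ab$ removed,

1. $\mathrm{score}(H)>\mathrm{score}(G)$ if $a\perp b\mid S_G(a,b)$ belongs to $I$, and
2. $\mathrm{score}(G)>\mathrm{score}(H)$ if it does not.

Let $T$ be any graph on $X$. Call a chordal graph $G$ on $X$ *stable for $T$* if every legal pair $\{a,b\}$ of $G$ satisfies

$$ab\in G\iff T \text{ joins } a \text{ and } b \text{ outside } S_G(a,b). \tag{3}$$

The vertices $a$ and $b$ have the same common neighbors in $G$ and in $G^{ab}$. So if the score is locally consistent for $I(T)$ and a legal pair violates (3), then $G^{ab}$ scores higher than $G$. Every local optimum is therefore stable for $T$.

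**Proposition 1.** *Let $G$ be stable for $T$ and let $v$ be simplicial in $G$. Put $N=ne_G(v)$, and let $C$ be the vertex set of the connected component of $v$ in $T-N$. Then*

*(a) every $u\in N$ has a $T$-neighbor in $C$;*

*(b) no $w\in C\setminus\{v\}$ is adjacent in $G$ to every vertex of $N$;*

*(c) $G-v$ is stable for $T_v$.*

PROOF. (a) Removing $vu$ keeps $v$ simplicial, so $\{v,u\}$ is legal by (1). Since $S_G(v,u)=N\setminus\{u\}$, stability gives a path of $T$ from $v$ to $u$ that meets $N$ only at $u$. The vertex preceding $u$ on this path lies in $C$.

(b) Suppose that $w$ is such a vertex. Adding $vw$ keeps $v$ simplicial, so $\{v,w\}$ is legal by (1). Since $S_G(v,w)=N$ and $vw\notin G$, stability says that $T$ does not join $v$ and $w$ outside $N$. This contradicts $w\in C$.

(c) Let $\{a,b\}$ be legal in $G-v$ and put $S=S_{G-v}(a,b)$. By (2), we must show that $ab\in G$ if and only if $T$ joins $a$ and $b$ outside $S$.

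If $a$ and $b$ are not both in $N$, then $v$ is simplicial in $G^{ab}$, so the pair is legal in $G$ by (1). Also $S=S_G(a,b)$, and (3) is the required statement.

If $a,b\in N$, then $ab\in G$ and we need a path. The set $S$ is complete in $G$, because two non-adjacent members would form a chordless four-cycle with $a$ and $b$ in $(G-v)^{ab}$. It also contains $N\setminus\{a,b\}$. Every vertex of $S\setminus N$ is therefore adjacent in $G$ to all of $N$, and (b) gives $S\cap C=\emptyset$. By (a), $T$ has a path from $a$ to $b$ whose interior lies in $C$. This path avoids $S$. ∎

### 3.1 Undirected target models

The following is the theorem of [1], with its additional hypothesis that the score is consistent omitted.

**Proposition 2.** *Let a scoring criterion for chordal graphs be locally consistent for a graph-isomorph model $I$. Then each of its local optima for the inclusion boundary neighborhood is inclusion-optimal for $I$.*

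PROOF. Write $I=I(T)$. It suffices to show that a graph $G$ that is stable for $T$ is a minimal chordal graph containing $T$.

We first prove that stability implies $T\subseteq G$, by induction on the number of vertices. This is clear if $G$ is complete. Otherwise, Dirac's theorem (Proposition 3 in the appendix) gives two non-adjacent simplicial vertices $v$ and $w$ of $G$. By Proposition 1(c) and the induction hypothesis,

$$T_v\subseteq G-v \qquad\text{and}\qquad T_w\subseteq G-w. \tag{4}$$

Every line of $T$ other than $vw$ survives in $T_v$ or in $T_w$, and hence belongs to $G$.

Suppose that $vw\in T$, and let $N$ and $C$ be as in Proposition 1 for the vertex $v$. If $u\notin\{v,w\}$ is a $T$-neighbor of $v$ or of $w$, then $uw\in T_v$ and $uv\in T_w$. By (4), $u$ is adjacent in $G$ to both $v$ and $w$. In particular, every such $u$ lies in $N$, so $C=\{v,w\}$. By Proposition 1(a), every vertex of $N$ is such a $u$, and is thus adjacent to $w$ in $G$. This contradicts Proposition 1(b). Hence $T\subseteq G$.

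To prove minimality, suppose that $T\subseteq H\subsetneq G$ for some chordal graph $H$, and take $H$ maximal. By Lemma 4 in the appendix, $H$ is $G$ with a single line $ab$ removed. By (3), $T$ joins $a$ and $b$ outside $S_G(a,b)$, and so does $H$. A shortest such path in $H$ has no chord in $H$. It has at least three lines, since $ab\notin H$ and the path avoids the common neighbors of $a$ and $b$. Together with $ab$, it forms a chordless cycle of length at least four in $G$, which is impossible. ∎

This argument also avoids a step of the original proof that needs repair. That proof uses the inclusion $ne_G(u)\cap ne_G(v)\subseteq A_i$, where $u$ and $v$ lie in the layers on either side of a layer $A_i$. The inclusion fails if some vertex of $G$ is adjacent to all the others, because such a vertex lies on no chordless cycle of length at least four, and hence in no layer.

### 3.2 Directed target models

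It is shown in [1] that the theorem fails for DAG targets with hidden variables, and it is conjectured there that it holds when all variables are observed. The last case of Proposition 1(c) suggests an obstacle. In that case we joined $a$ and $b$ through the component of $v$. In a DAG, the path $a\to v\leftarrow b$ may instead be blocked.

This obstacle yields a counterexample. Let $I$ be the d-separation model of the six-vertex DAG

$$x_1\to y_1\leftarrow x_2\to y_2\leftarrow x_3\to y_3\leftarrow x_1.$$

Let $G$ be the chordal graph formed by the triangles $x_1y_1x_2$ and $x_2y_2x_3$ and the line $x_3y_3$. It encodes $x_1\perp y_3\mid x_3$, which is not in $I$ because of the arrow $x_1\to y_3$. So $G$ is not inclusion-optimal for $I$.

The skeleton of the DAG is a cycle, so there are two paths to inspect between any two vertices. The table covers all fifteen pairs.

| Move | Common neighbors in $G$ | Outcome |
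|---|---|---|
| Remove $x_1y_1$, $x_2y_1$, $x_2y_2$, $x_3y_2$ or $x_3y_3$ | Immaterial | Dependent: the pair is adjacent in the DAG |
| Remove $x_ix_{i+1}$, $i=1,2$ | $y_i$ | Dependent: conditioning opens the collider $y_i$ |
| Add $x_1x_3$, $x_1y_2$, $y_1x_3$ or $y_1y_2$ | $x_2$ | Independent: the paths are blocked at $x_2$ and at $y_3$ |
| Add $x_2y_3$ or $y_2y_3$ | $x_3$ | Independent: the paths are blocked at $x_3$ and at $y_1$ |
| Add $x_1y_3$ or $y_1y_3$ | None | Not legal: creates a chordless four-cycle through $x_2$ and $x_3$ |

Every legal move thus lowers any score that is locally consistent for $I$, whether or not it is also consistent. By Lemma 4, the legal moves exhaust the inclusion boundary. Hence $G$ is a strict local optimum, and the conjecture is false.

## 4 CONCLUSION

The optimality of greedy chordal search for undirected targets comes from one hereditary property: stability is preserved when a simplicial vertex is deleted from the candidate graph and eliminated from the target. Applying it to two simplicial vertices leaves a single possible missing line, which the moves at one of its endpoints exclude. Local consistency of the score is sufficient.

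For DAG targets, single-line moves can stop at a graph that encodes a false independence, even without hidden variables. It would be useful to know whether a larger neighborhood of polynomial size restores the guarantee.

## APPENDIX

**Proposition 3 (Dirac [6]).** *A chordal graph that is not complete has two non-adjacent simplicial vertices.*

The next lemma is classical (see [12], [7] and [9, Chapter 2]), and [1] also relies on it to describe the inclusion boundary. We include a proof for completeness and claim no novelty for it.

**Lemma 4.** *If $H\subsetneq G$ are chordal graphs on the same vertex set, then some line of $G$ missing from $H$ can be added to $H$ without destroying chordality.*

PROOF. We use induction on the number of vertices. Since $H$ is not complete, it has non-adjacent simplicial vertices $v$ and $w$. If $vw$ is the only line of $G$ missing from $H$, adding it gives the chordal graph $G$. Otherwise, after exchanging $v$ and $w$ if necessary, we have $H-v\subsetneq G-v$. By induction, some missing line of $G-v$ can be added to $H-v$ while preserving chordality. Adding this line to $H$ keeps $v$ simplicial, so the result is chordal by (1). ∎
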